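\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\inc}{\mathrm{in}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Uniqueness of in-line holography with an unknown probe\\ from a single measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An in-line hologram records the intensity of an illuminating wave, the probe, superposed with the wave scattered by a sample. Existing uniqueness theorems for a single near-field hologram assume that the probe is known and of a special form. We show that both assumptions can be dropped. We work with the three-dimensional Helmholtz equation, without paraxial, projection or Born approximation, and assume that a sphere centred in the detector plane separates the sample from the source. Any known probe that does not vanish identically on the detector then gives uniqueness. If the probe is unknown, the intensity on an open part of the detector determines \emph{both} waves up to a common factor $\overline Q/Q$, where $Q$ is a polynomial. Apart from a global phase there are only finitely many solutions, and for a generic probe there is exactly one, whatever the sample. For partially coherent and polychromatic light we prove that the hologram determines each of its four terms separately. It follows that mean intensities for an open set of sample positions determine both a three-dimensional refractive index and the mutual coherence function of an unknown monochromatic illumination. The proofs continue the hologram analytically along a complex path between the singularities of the sample and those of the source.
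\end{abstract}

\section{Introduction}\label{S1}

In Gabor's in-line holography \cite{Gabor}, known in X-ray physics as propagation-based phase contrast, a detector behind the sample measures
\begin{equation}\label{eq:holo}
 I=|p+v|^2=|p|^2+v\overline p+\overline v p+|v|^2 .
\end{equation}
Here $p$ is the probe and $v$ is the scattered wave. The four terms are the flat field, the image, the twin image and the dark field. The probe serves as a phase reference, and the theory treats it as known. In experiments it is shaped by imperfect mirrors and apertures, and its phase is as inaccessible as that of $v$. One therefore divides by an empty-beam image, which is only an approximate correction, or reconstructs the probe from further exposures \cite{Hagemann,Robisch}.

For a known probe, uniqueness is understood in several models. Under the paraxial and projection approximations, two detector distances determine a compactly supported object \cite{JonasLouis}. One distance was thought to be insufficient, because phase vortices of opposite charge have the same intensity \cite{Nugent}. Maretzke \cite{Maretzke} proved that it does suffice for a class of probes containing plane waves and Gaussian beams. His idea was to tell the terms of \eqref{eq:holo} apart by their growth in the complex domain. Stability of the linearized problem followed in \cite{MaretzkeHohage}. For the full Helmholtz equation with an incident plane wave, uniqueness is due to Novikov \cite{NovikovHolo}, and to Nair and Novikov \cite{NairNovikov} in two dimensions. Novikov and Sivkin study two-point phase recovery with plane and spherical references \cite{NSplane,NSsphere}.

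Less is known about imperfect illumination. For far-field data, two well separated unknown objects can serve as references for one another \cite{CrimminsFienup,Raz,Leshem}. These results use that the terms of the autocorrelation have disjoint supports, which is not the case in an in-line geometry. Uniqueness with an unknown probe has been proved for discrete ptychography \cite{FannjiangChen}, which uses many exposures. For partially coherent holography, Hohage, Karimi and M\"uller \cite{HKM} prove uniqueness from intensity \emph{correlations} when the covariance of the probe is known.

The paper \cite{Maretzke} leaves open which probes are admissible. Its conclusions also name four idealizations to be examined: the paraxial approximation, the projection approximation, exact knowledge of the probe, and full coherence. This work determines what a single hologram contains when the first three are removed together, and gives uniqueness results when the fourth is removed as well.

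We write $X=(x,z)\in\R^2\times\R$ and identify the detector plane $E=\{z=0\}$ with $\R^2$. Let $k>0$ and $\Phi(X)=\E^{\I k|X|}/(4\pi|X|)$. A \emph{radiated wave} is a function $w=\Phi*f$ whose \emph{source} $f$ is a distribution with compact support in $\{z<0\}$. Radiated waves that agree in $\{z>0\}$ are identified. We fix $R>0$ and define the spaces of scattered waves and of probes,
\begin{align*}
 \Sc&:=\{\text{radiated waves with a source supported in } |X|<R\},\\
 \PP&:=\{\text{radiated waves with a source supported in } |X|>R\}.
\end{align*}
Throughout, $U$ is an arbitrary non-empty open subset of $E$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $v,\tilde v\in\Sc$.
\begin{enumerate}
\item[(a)] \emph{Known probe.} Let $p$ be any solution of $(\Delta+k^2)p=0$ in a neighbourhood of $E\cup\{|X|\le R\}$ that does not vanish identically on $E$. If $|p+v|=|p+\tilde v|$ on $U$, then $v=\tilde v$.
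\item[(b)] \emph{Unknown probe.} Let $p,\tilde p\in\PP$, with $p\neq0$ and $v\ne0$. Then $|p+v|=|\tilde p+\tilde v|$ on $U$ if and only if there is a nonzero polynomial $Q\in\C[x_1,x_2]$ such that
\begin{equation}\label{eq:flip}
 Q\,\tilde p=\overline Q\,p\qquad\text{and}\qquad Q\,\tilde v=\overline Q\,v\qquad\text{on }E.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) imposes no condition on $p$ at infinity. For plane waves it reduces to Novikov's theorem for planar detectors. In part (b), a constant $Q$ gives the unavoidable global phase, and $Q=x_1+\I x_2$ reverses the charge of a phase vortex. The general factor is a two-dimensional version of the zero flipping familiar from Fourier phase retrieval \cite{Walther}. Thus the vortex counterexample and its algebraic relatives are the \emph{only} obstruction to recovering probe and scattered wave from one image.

This obstruction is rare. We call a pair $(p,v)\in\PP\times\Sc$ of nonzero waves \emph{unambiguous} if every pair in $\PP\times\Sc$ with the same intensity on $U$ equals $(cp,cv)$ for a constant $c$.

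\begin{theorem}\label{thm:size}
\begin{enumerate}
\item[(a)] For any nonzero $p\in\PP$ and $v\in\Sc$, only finitely many pairs in $\PP\times\Sc$ have the same intensity on $U$ as $(p,v)$, up to a global phase.
\item[(b)] Let $K\subset\{z<0,\,|X|>R\}$ be a closed ball. For all $f$ in a dense $G_\delta$ subset of $L^2(K)$, the pair $(\Phi*f,v)$ is unambiguous for \emph{every} nonzero $v\in\Sc$. The same holds if $f$ is a point source in $K$.
\item[(c)] Let $K\subset\{z<0,\,|X|<R\}$ be a closed ball. For \emph{every} nonzero $p\in\PP$, the pair $(p,\Phi*g)$ is unambiguous for all $g\in L^2(K)$ outside countably many closed subspaces of infinite codimension.
\item[(d)] Every nonzero polynomial $Q$ occurs in \eqref{eq:flip} for suitable nonzero waves.
\end{enumerate}
\end{theorem}

Like \cite{Maretzke}, we separate the terms of \eqref{eq:holo} by analytic continuation. Their behaviour at the real ends of the detector does not distinguish them, since $p$ and $v$ are both outgoing and oscillate at the same rate there. We use the branching of the distance function instead. There is a complex path along which $v$ turns into an incoming wave while $p$ stays outgoing, and after this continuation the cross terms oscillate and can be isolated. A related sign change of the distance function, at a known point source lying on the measurement surface, is used by Wang and Liao \cite{WangLiao} for data with moving sources and receivers.

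Section \ref{S2} describes the imaging model and states the results on thin objects, partial coherence and three-dimensional samples. Section \ref{S3} collects the tools, and section \ref{S4} contains the proofs.

\section{Physical problem}\label{S2}

Consider a sample of refractive index $n$, with $n-1$ compactly supported in $\{z<0,\,|X|<R\}$. The total field $u$ satisfies $(\Delta+k^2n^2)u=-f$ and the Sommerfeld radiation condition. The distribution $f$ comprises the primary source and the secondary sources induced in the optics. Then
\begin{equation}\label{eq:LS}
 u=p+v,\qquad p=\Phi*f,\qquad v=\Phi*(mu),\qquad m:=k^2(n^2-1).
\end{equation}
This representation is exact and includes all multiple scattering. We have $v\in\Sc$, and $p\in\PP$ if the optics lie outside the sphere $|X|=R$.

The separation by a sphere is a mild condition for in-line setups. Suppose the sample lies within distance $a$ of the optical axis and within distance $d$ of the detector, while the optics are at distance at least $D$ from the detector. A suitable $R$ then exists whenever $a^2+d^2<D^2$. Some separation is necessary even for a known probe: if $p\in\Sc$, then $v$ and $\E^{\I\alpha}(p+v)-p$ give the same hologram for every $\alpha\in\R$.

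A thin object in the plane $z=-d$ is described by a bounded transmission function $O$, with $O-1$ compactly supported in the disc $\mathbb D=\{|x|^2+d^2<R^2\}$. Let $P=p(\cdot,-d)$ on $\mathbb D$. The exit wave is perturbed by $h=(O-1)P$, and exact propagation of $h$ by the Rayleigh--Sommerfeld formula gives
\begin{equation}\label{eq:thin}
 v=-2\,\partial_z\Phi*(h\otimes\delta_{-d})\in\Sc .
\end{equation}

\begin{cor}[Thin objects from one hologram]\label{cor:thin}
Let $O\ne1$ and $P\not\equiv0$, and consider the data $|p+v|^2$ on $U$ in the model \eqref{eq:thin}.
\begin{enumerate}
\item[(a)] If $p$ is known and is as in Theorem \ref{thm:main}(a), the data determine $O$ and $d$.
\item[(b)] If $p\in\PP$ is unknown, only finitely many $(O,d)$ are consistent with the data. If $p$ is one of the probes in Theorem \ref{thm:size}(b), the data determine $O$, $d$ and, up to a global phase, $p$. For any other $p\in\PP$ this remains true for all $O-1$ outside countably many closed subspaces of infinite codimension.
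\end{enumerate}
\end{cor}

Part (b) has no counterpart in the paraxial model. If $p$ and $v$ are Fresnel transforms of compactly supported functions, then so are $\E^{\I b\cdot x}p$ and $\E^{\I b\cdot x}v$ for all $b\in\R^2$. Every paraxial hologram with an unknown probe therefore has a continuum of solutions.

Light that is not fully coherent is described by an \emph{ensemble}. By this we mean a random pair $(p,v)\in\PP\times\Sc$, whose wavenumber may also be random in a compact subinterval of $(0,\infty)$. We require the two sources to be supported in fixed compact subsets of their respective regions, and to be square integrable random elements of some Sobolev space $H^{-N}(\R^3)$. The detector records the mean intensity $\Av|p+v|^2$. This covers incoherent sums of modes \cite{ThibaultMenzel}, extended sources and finite bandwidth. It also covers polarization, by treating the Cartesian field components as members of the ensemble.

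\begin{theorem}[Separation of the four terms]\label{thm:sep}
The mean intensity $\Av|p+v|^2$ on $U$ determines each of the functions $\Av|p|^2$, $\Av[v\overline p]$ and $\Av|v|^2$ on all of $E$. No knowledge of the ensemble is needed.
\end{theorem}

In particular, the empty-beam image is determined by the hologram taken with the sample in place, and so is the image term without its twin.

To resolve a three-dimensional sample we move it through the beam, as in near-field ptychography with lateral and longitudinal shifts \cite{Robisch}. Let $k$ be fixed and known. Let $p$ be an ensemble of probes with sources in $\{z<-D\}$ and $\Av|p|^2\not\equiv0$ on $E$. Let $n\in L^\infty$ satisfy $\re n^2>0$ and $\im n^2\ge0$, with $n-1$ compactly supported in $\{-D<z<0,\ |X|<R\}$. For small $t\in\R^3$, let $v_t$ be the wave \eqref{eq:LS} scattered by the translated sample $n(\cdot-t)$.

\begin{cor}[Three-dimensional imaging with an unknown, partially coherent probe]\label{cor:3D}
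Let $n^2\neq1$. The mean intensities $\Av|p+v_t|^2$ on $U$, for $t$ in an arbitrarily small neighbourhood of $0\in\R^3$, determine both $n^2$ and the mutual coherence function
\[
 \Gamma(X,Y)=\Av\big[p(X)\overline{p(Y)}\big],\qquad X,Y\in\{z>-D\}.
\]
\end{cor}

This statement uses none of the four idealizations and has no exceptional cases. It requires no rotation of the sample, no bound on the number of modes and no condition excluding phase wrapping.

\section{Mathematical preliminaries}\label{S3}

We use standard facts about the Helmholtz equation from \cite{ColtonKress}. A radiated wave $w=\Phi*f$ is real-analytic outside $\supp f$. It satisfies
\begin{equation}\label{eq:far}
 w(Y+\tau\omega)=\frac{\E^{\I k\tau}}{4\pi\tau}\Big(M_w(\omega)\,\E^{\I k\omega\cdot Y}+O(1/\tau)\Big),\qquad M_w(\omega):=\langle f,\E^{-\I k\omega\cdot(\cdot)}\rangle ,
\end{equation}
as $\tau\to\infty$, uniformly for bounded $Y$ and $\omega=(\omega',\omega_3)\in\Sph^2$. The far-field pattern $M_w$ is real-analytic.

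\begin{lemma}\label{lem:trace}
For a radiated wave $w$ the following are equivalent: $w=0$ on a non-empty open subset of $E$; $w=0$ in $\{z>0\}$; $M_w=0$. In this case $w$ vanishes in the unbounded component of the complement of the support of its source.
\end{lemma}
\begin{proof}
If $w$ vanishes on an open subset of $E$, it vanishes on $E$. The odd extension of $w|_{z>0}$ is then a radiating solution in all of $\R^3$, hence zero. If $w=0$ in $\{z>0\}$, then $M_w$ vanishes on a hemisphere, hence everywhere. If $M_w=0$, Rellich's lemma and analyticity give the last assertion, and in particular $w|_E=0$.
\end{proof}

With $w=\Phi*f$ we associate the incoming wave $w^{\inc}:=\overline\Phi*f$. The difference $w-w^{\inc}$ on $E$ is the restriction of the entire function
\begin{equation}\label{eq:H}
 H_w(x):=\frac{\I k}{8\pi^2}\int_{\Sph^2}\E^{\I k\omega'\cdot x}M_w(\omega)\D\omega,\qquad x\in\C^2 .
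\end{equation}
For a holomorphic function $F$ of one or two variables we write $F^*(s):=\overline{F(\overline s)}$.

The next lemma describes waves on complexified lines of the detector. Part (b) is a form of the Atkinson--Wilcox expansion \cite{Atkinson,Wilcox}, which also underlies \cite{NovikovHolo}. What matters here is that the expansions at the two ends of a line are \emph{different} holomorphic functions on the \emph{same} domain.

\begin{lemma}[Waves on a line]\label{lem:line}
Let $c\in E$, $\theta\in\Sph^1\subset E$ and $\rho>0$, and abbreviate $w(s):=w(c+s\theta)$.
\begin{enumerate}
\item[(a)] If $w$ solves the Helmholtz equation near $\{|X-c|\le\rho\}$, then $w(s)$ extends holomorphically from $(-\rho,\rho)$ to $\{|s|<\rho\}$.
\item[(b)] Let $w$ be a radiated wave with source in $\{|X-c|<\rho\}$. There are functions $a_\pm$, holomorphic near $\{|s|\ge\rho\}\cup\{\infty\}$ and zero at $\infty$, such that $w^\pm(s):=\E^{\pm\I ks}a_\pm(s)$ satisfy
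\begin{equation}\label{eq:branches}
 w=w^+\ \text{ for } s>\rho,\qquad\qquad w=w^-\ \text{ and }\ w^{\inc}=-w^+\ \text{ for }s<-\rho,
\end{equation}
and $w^++w^-=H_w(c+s\theta)$. If $w\not\equiv0$ on the line, none of $a_+$, $a_-$ and $H_w(c+s\theta)$ vanishes identically.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $s$ we have
\[
 |c+s\theta-Y|^2=q(s,Y):=s^2-2s\,\theta\cdot(Y-c)+|Y-c|^2=(s-\sigma)(s-\overline\sigma),\qquad|\sigma|=|Y-c| .
\]
A product of two numbers with positive real part avoids $(-\infty,0]$. So the principal square roots below are jointly analytic in all variables.

(a) After multiplying $w$ by a cutoff function, we may write $w=\Phi*f$ in the ball, with $\supp f\subset\{|Y-c|>\rho\}$. For $|s|<|Y-c|$ the distance extends as $|Y-c|\sqrt{(1-s/\sigma)(1-s/\overline\sigma)}$, which has no zeros. Hence the kernel extends, and so does $w$.

(b) For $|s|>|Y-c|$ put $r:=s\sqrt{(1-\sigma/s)(1-\overline\sigma/s)}$. Then $r^2=q$, and both $r-s$ and $1/r$ are holomorphic at $s=\infty$. The value of $r$ is $|c+s\theta-Y|$ for positive $s$ and $-|c+s\theta-Y|$ for negative $s$. Therefore
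\[
 w^\pm(s):=\Big\langle f,\ \pm\frac{\E^{\pm\I kr}}{4\pi r}\Big\rangle
\]
have the stated form and satisfy \eqref{eq:branches}. For $s<-\rho$ their sum is $w-w^{\inc}=H_w$, so this identity holds throughout. If $a_+$ or $a_-$ is zero, then $w$ vanishes on a half-line and hence on the line. Otherwise $w^++w^-\not\equiv0$, because $\E^{2\I ks}$ is not meromorphic at $\infty$.
\end{proof}

The proof shows that $a_\pm$ are jointly analytic in $(\theta,1/s)$. It also shows that, for sources supported in a fixed compact set, all these extensions are bounded locally uniformly by a constant times $\|f\|_{H^{-N}}$. For $a_\pm$ this includes a neighbourhood of $\infty$. The constants are uniform for $k$ in compact intervals. Ensemble averages of products of two such functions are therefore analytic wherever the factors are.

The following lemma plays the role of the linear independence of Fresnel factors in \cite{Maretzke}.

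\begin{lemma}\label{lem:osc}
Let $C$ and $N$ be holomorphic in $\{|s|>\rho\}$. Suppose that $N$ is bounded, and that $|C(s)|\le\mathrm{const}\cdot\E^{-\varepsilon\im s}$ for $\im s\ge0$ and some $\varepsilon>0$. If $C+C^*+N=0$, then $C=0$.
\end{lemma}
\begin{proof}
For $\im s\le0$ the function $C=-C^*-N$ is bounded as well. So $C$ is holomorphic at $\infty$. It decays faster than any power along the positive imaginary axis, so its Taylor series at $\infty$ is zero.
\end{proof}

We also need the classical fact that separately rational functions are rational, see \cite{BochnerMartin}. We include a proof in the form that we use.

\begin{lemma}\label{lem:rational}
Let $\eta$ be a complex-valued real-analytic function on an open rectangle in $\R^2$. If $\eta$ is rational on every horizontal and every vertical segment, then $\eta$ is rational.
\end{lemma}
\begin{proof}
For some $N$, the functions $(\varphi_1,\dots,\varphi_{2N+2})=(1,x_1,\dots,x_1^N,\eta,x_1\eta,\dots,x_1^N\eta)$ are linearly dependent as functions of $x_1$ for uncountably many $x_2$. Put $\Delta_\mu=\det(\varphi_j(t_i,x_2))_{i,j\le\mu}$. By analyticity in $x_2$, $\Delta_{2N+2}$ vanishes for all $t_i$ and $x_2$. Let $\mu$ be minimal with $\Delta_\mu\equiv0$. Then $\mu>N+1$ by Vandermonde's formula.

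Fix $t_1,\dots,t_{\mu-1}$ so that $\Delta_{\mu-1}\not\equiv0$ as a function of $x_2$. Set $t_\mu=x_1$ and expand $\Delta_\mu$ along the last row. This gives $\sum_{j\le\mu}c_j(x_2)\varphi_j=0$ with rational $c_j$ and $c_\mu\ne0$. It is a relation $P_1+P_2\eta=0$ with $P_1,P_2\in\C(x_2)[x_1]$ and $P_2\neq0$.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $K\subset\{z<0\}$ be a closed ball. The continuous functionals $f\mapsto H_{\Phi*f}(x)$, $x\in\C^2$, are linearly independent on $L^2(K)$.
\end{lemma}
\begin{proof}
Suppose that a combination with coefficients $c_j$ and distinct points $x^j$ vanishes, and put $e(\omega')=\sum_jc_j\E^{\I k\omega'\cdot x^j}$. By \eqref{eq:H}, the entire function $\int_{\Sph^2}\E^{-\I k\omega\cdot Y}e(\omega')\D\omega$ vanishes for $Y\in K$, hence for all $Y$. So $e=0$ on the unit disc, and all $c_j$ are zero.
\end{proof}

Finally we recall inverse scattering with phase. Let $m=k^2(n^2-1)\in L^\infty(\R^3)$ be supported in a compact set $K$, with $\re n^2>0$ and $\im n^2\ge0$. For $\varphi\in L^2(K)$, the equation $u=\varphi+\Phi*(mu)$ has a unique solution $u\in L^2(K)$, and $T\varphi:=mu$ defines a bounded operator. The scattering amplitude is the real-analytic function
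\[
 A(\xi,\omega)=\int_K\E^{-\I k\xi\cdot Y}\,\big(T\E^{\I k\omega\cdot(\cdot)}\big)(Y)\D Y,\qquad\xi,\omega\in\Sph^2 .
\]

\begin{theorem}[Nachman, Novikov, Ramm \cite{Nachman,Novikov88,Ramm}; see also \cite{Kirsch}]\label{thm:NNR}
The amplitude $A$ on $\Sph^2\times\Sph^2$ at one wavenumber determines $m$. In particular, $A=0$ only if $m=0$.
\end{theorem}

Inserting $\E^{\I k\omega\cdot Y}=u-\Phi*(mu)$ into $A(\omega,\omega)$ gives the optical theorem,
\begin{equation}\label{eq:optical}
 \im A(\omega,\omega)=\int_K\im m\,|u|^2\D Y+\frac{k}{16\pi^2}\int_{\Sph^2}|A(\xi,\omega)|^2\D\xi .
\end{equation}

\section{Proof of the main results}\label{S4}

All intensities under consideration are real-analytic on $E$, so we may assume $U=E$. We begin with the separation of the four terms.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Consider two ensembles with the same mean intensity. For any expression in $p$ and $v$, let $\delta[\,\cdot\,]$ denote the difference of its averages over the two ensembles. Choose $\rho<R<\rho'$ so that all sources of scattered waves lie in $\{|X|<\rho\}$ and all sources of probes in $\{R<|X|<\rho'\}$.

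Fix a line through $0$ in $E$. By Lemma \ref{lem:line}, $p$ is holomorphic in $|s|<R$, the function $v^+=\E^{\I ks}a$ is holomorphic in $|s|>\rho$, and $p^-=\E^{-\I ks}b$ is holomorphic in $|s|>\rho'$. Here $a$ and $b$ are bounded and vanish at $\infty$. By assumption,
\begin{equation}\label{eq:annulus}
 \delta\big[(p+v^+)(p+v^+)^*\big]=0
\end{equation}
on the interval $(\rho,R)$. Hence \eqref{eq:annulus} holds in the annulus $\rho<|s|<R$, and in particular on $(-R,-\rho)$. Both $p$ and $v^+$ are real-analytic on $(-\infty,-\rho)$, so $\delta[|p+v^+|^2]=0$ on that half-line. For $s<-\rho'$ we have $p=p^-$. We conclude that $C+C^*+N=0$ in $|s|>\rho'$, where
\[
 C:=\delta\big[v^+(p^-)^*\big]=\delta\big[\E^{2\I ks}ab^*\big],\qquad N:=\delta[aa^*+bb^*].
\]
The wavenumbers are bounded below by a positive constant, so Lemma \ref{lem:osc} gives $C=0$.

We now retrace the path. We have $\delta[v^+\overline p]=0$ on $(-\infty,-\rho')$ and hence on $(-\infty,-\rho)$. Thus $\delta[v^+p^*]=0$ in the annulus. On $(\rho,R)$ this says $\delta[v\overline p]=0$, which then holds on the whole line.

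What remains of \eqref{eq:annulus} is $\delta[pp^*]=-\delta[aa^*]$ in the annulus. The left side is holomorphic in $|s|<R$. The right side is holomorphic in $|s|>\rho$ and vanishes at $\infty$. By Liouville's theorem both are zero. So $\delta[|p|^2]=\delta[|v|^2]=0$ on the line. The lines through $0$ cover $E$, which proves the theorem.
\end{proof}

On $(-\infty,-\rho)$ we have also shown $\delta[v^+\overline p]=\delta[|v^+|^2]=0$, and there $v^+=-v^{\inc}$. By analyticity we obtain the following addendum:
\begin{equation}\label{eq:incoming}
 \text{the mean intensity also determines }\ \Av[v^{\inc}\overline p]\ \text{ and }\ \Av|v^{\inc}|^2\ \text{ on }E.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Put $w=v-\tilde v$ and choose $\rho<R$ so that the sources of $v$ and $\tilde v$ lie in $\{|X|<\rho\}$. Fix a line through $0$ on which $w\not\equiv0$. We show that $p$ vanishes on this line.

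On the line we have $p\overline w+\overline pw+|v|^2-|\tilde v|^2=0$. We continue this identity into the annulus $\rho<|s|<R$ twice, from $(\rho,R)$ and from $(-R,-\rho)$. This gives two identities,
\[
 p\,(w^\pm)^*+p^*w^\pm+N_\pm=0,\qquad N_\pm:=v^\pm(v^\pm)^*-\tilde v^\pm(\tilde v^\pm)^*,
\]
where $N_\pm$ are holomorphic at $\infty$. Both hold on $(\rho,R)$, and hence by real-analyticity on $(\rho,\infty)$. Eliminating $p^*=\overline p$, we obtain
\begin{equation}\label{eq:elim}
 2\I\,p\,\im\big(w^+\overline{w^-}\big)=N_+w^--N_-w^+\qquad\text{on }(\rho,\infty).
\end{equation}

Write $w^\pm=\E^{\pm\I ks}b_\pm$, where $b_\pm\not\equiv0$ by Lemma \ref{lem:line}. Then $w^+\overline{w^-}=\gamma s^{-l}\E^{2\I ks}(1+O(1/s))$ for some $\gamma\ne0$ and some integer $l$. A continuous argument of this function takes the value $j\pi$, for every large integer $j$, at a point $s_j$. We have $s_j\to\infty$ and
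\[
 \E^{2\I ks_j}=(-1)^j\,\overline\gamma/|\gamma|+o(1).
\]
By \eqref{eq:elim}, $N_+b_-=\E^{2\I ks}N_-b_+$ at $s=s_j$. If $N_-\not\equiv0$, the quotient $N_+b_-/(N_-b_+)$ is meromorphic at $\infty$ but has two different limit values there, which is impossible. So $N_-=0$. Then $N_+b_-$ vanishes at all $s_j$, so $N_+=0$ as well. The analytic function $\im(w^+\overline{w^-})$ is not identically zero, so \eqref{eq:elim} forces $p=0$ on $(\rho,\infty)$ and hence on the line.

We have shown that $pw=0$ on $E$. Both factors are real-analytic and $p\not\equiv0$. Therefore $w|_E=0$, and $w=0$ by Lemma \ref{lem:trace}.

\smallskip
(b) Clearly \eqref{eq:flip} implies equal intensities. Conversely, let the intensities agree. Theorem \ref{thm:sep} gives $|\tilde p|=|p|$ and $\tilde v\,\overline{\tilde p}=v\overline p$ on $E$. By Lemma \ref{lem:trace}, $p$ and $v$ are nonzero on a dense open subset of $E$. On that set
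\[
 \eta:=\tilde p/p=\tilde v/v,\qquad|\eta|=1 .
\]
Choose $\rho<R$ and a small rectangle near $0$ on which $pv$ has no zeros. We can arrange that, for every $c$ in the rectangle, the sources of $v,\tilde v$ lie in $\{|X-c|<\rho\}$ and those of $p,\tilde p$ in $\{|X-c|>R\}$.

On any line through such a point $c$, the quotient $\tilde p/p$ is meromorphic in $|s|<R$. The quotient $\tilde v^+/v^+$ is meromorphic in $\{|s|>\rho\}\cup\{\infty\}$, because the exponentials cancel. The two agree on $(\rho,R)$. Together they define a meromorphic function on the Riemann sphere, so $\eta$ is rational on the line.

By Lemma \ref{lem:rational}, $\eta=Q_1/Q$ on the rectangle, with coprime polynomials $Q_1$ and $Q$. By analyticity, $Q\tilde p=Q_1p$ and $Q\tilde v=Q_1v$ on $E$. From $|\eta|=1$ we get $Q_1Q_1^*=QQ^*$. Hence $Q_1$ divides $Q^*$ and has the same degree, so $Q_1=\lambda Q^*$ with $|\lambda|=1$. Replacing $Q$ by $\lambda^{-1/2}Q$ gives \eqref{eq:flip}.
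\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
By the preceding proof we may take $Q$ and $Q^*$ coprime in \eqref{eq:flip}. We first show that
\begin{equation}\label{eq:divides}
 Q\ \text{ divides both $H_p$ and $H_v$ in the ring of entire functions on }\C^2 .
\end{equation}
Let $w$ be $p$ or $v$. On every line, \eqref{eq:flip} and \eqref{eq:branches} give $Q\tilde w^\pm=Q^*w^\pm$ for large $|s|$. Adding these, we find $QH_{\tilde w}=Q^*H_w$ on every line, and hence on $\C^2$. So $H_w/Q=H_{\tilde w}/Q^*$ is holomorphic outside the finite set $\{Q=Q^*=0\}$. By Hartogs' theorem it is entire, which proves \eqref{eq:divides}.

By Lemma \ref{lem:line}, $H_p$ and $H_v$ are not identically zero. Each therefore has at most countably many irreducible polynomial factors up to scalars, and every factor has finite multiplicity.

\smallskip
(a) Let $Q_i$ be the irreducible polynomial factors of $H_v$. Choose a line $c+s\theta$ in $E$ with three properties: $v\not\equiv0$ on it; each $Q_i$ has a root $s_i\in\C$ on it; and any two non-proportional polynomials among the $Q_i$ and $Q_j^*$ have no common complex root on it. Two coprime polynomials have finitely many common zeros, so these countably many conditions hold for almost every line.

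Put $\rho=R+|c|$, so that Lemma \ref{lem:line}(b) applies to all elements of $\Sc$. Suppose that $Q_i$ divides a polynomial $Q$ occurring in \eqref{eq:flip}. Then $Q$ vanishes at $s_i$ and $Q^*$ does not. If $|s_i|\ge\rho$, the identity $Q\tilde v^+=Q^*v^+$ shows that $s_i$ is a zero of $\E^{-\I ks}v^+$. If $|s_i|<\rho$, then $s_i$ is a zero of $H_v(c+s\theta)$ in that disc. Both sets of zeros are finite and depend only on $v$. The $s_i$ are distinct, so only finitely many $Q_i$ occur, with multiplicities bounded by \eqref{eq:divides}. Hence there are finitely many $Q$ up to scalars. Each determines $(\tilde p,\tilde v)$ by Lemma \ref{lem:trace}.

\smallskip
(b) Write $H^f:=H_{\Phi*f}$. By \eqref{eq:divides} it suffices to show that the set of $f\in L^2(K)$ for which $H^f$ has a non-constant polynomial factor is meagre. We treat factors that depend on $x_1$. The case of $x_2$ is symmetric.

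Fix $N\geq1$ and a set $J$ of $(N+1)^2+N$ integers. Call $(\zeta_j)\in\C^J$ \emph{special} if a nonzero polynomial of degree at most $N$ vanishes at all the points $(\zeta_j,j)$. This is a rank condition, so the special tuples form an algebraic set. To see that it is a proper subset, choose the points one after another. A nonzero polynomial that vanishes at the points chosen so far vanishes identically on at most $N$ of the lines $x_2=j$. So a point on an unused line can be chosen which lowers the dimension of the space of such polynomials. After at most $(N+1)^2$ steps that space is zero.

For $L\in\mathbb N$, let $\mathcal E(N,J,L)$ be the set of $f$ such that $H^f(\zeta_j,j)=0$ for all $j\in J$, for some special tuple with $|\zeta_j|\le L$. This set is closed by compactness. A factor that depends on $x_1$ has a root on all but finitely many lines $x_2=j$. So every $f$ with such a factor lies in one of these countably many sets. It remains to show that they have empty interior.

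Given $f$, we make three arbitrarily small perturbations, each using Lemma \ref{lem:eval}. First we arrange $H^f(\cdot,j)\not\equiv0$ for all $j\in J$. These functions then have finitely many zeros in $|\zeta|\le L$. Second, we choose $f_0$ such that $H^{f_0}$ is nonzero at all these zeros, and replace $f$ by $f+\lambda f_0$ with small $\lambda\ne0$. The new zeros in $|\zeta|\le L$ solve $H^f/H^{f_0}=-\lambda$ near the old ones, so they are simple. Third, these simple zeros depend holomorphically on $f$, and the derivative of this dependence is surjective by Lemma \ref{lem:eval}. We can therefore move them to arbitrary nearby positions, while no other zeros enter the closed disc. We choose positions for which none of the finitely many tuples is special. The resulting $f$ is not in $\mathcal E(N,J,L)$.

For a point source at $(y,y_3)$, $H_p$ is a multiple of $\sin(kr)/r$, where $r^2=(x_1-y_1)^2+(x_2-y_2)^2+y_3^2$. An irreducible factor of $Q$ must therefore divide one of the real polynomials $r^2-(j\pi/k)^2$. These are irreducible over $\C$ unless they split into $(x_1-y_1)\pm\I(x_2-y_2)$. Since $Q$ and $Q^*$ are coprime, $Q$ is a constant times a power of one of these two linear forms. But $\overline Q/Q=\tilde p/p$ is continuous at $y$, because $p$ has no zeros. So $Q$ is constant.

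\smallskip
(c) If $v\neq0$ and $(p,v)$ is not unambiguous, then by \eqref{eq:divides} $H_v$ vanishes on the zero set of one of the countably many irreducible polynomial factors of $H_p$. Each such zero set is infinite. By Lemma \ref{lem:eval} it defines a closed subspace of $L^2(K)$ of infinite codimension. The sources with $v=0$ form one more such subspace.

\smallskip
(d) The operators $\partial_z$, $\partial_{x_j}$ and $L_j=x_j\partial_z-z\partial_{x_j}$ commute with convolution by $\Phi$ and do not enlarge supports. So they preserve $\PP$ and $\Sc$. Since $L_j\partial_z=\partial_zL_j+\partial_{x_j}$, we have for $l\ge2$
\[
 x_j\,\partial_z^lw=L_j\partial_z^{l-1}w=\partial_z^{l-2}\big(\partial_zL_j+(l-1)\partial_{x_j}\big)w\qquad\text{on }E .
\]
By induction, the product of $\partial_z^{2N}w|_E$ with any polynomial of degree at most $N$ is the trace of a wave in the same space as $w$. Let $N=\deg Q$ and take nonzero $p_0\in\PP$ and $v_0\in\Sc$. Define $(p,v)$ and $(\tilde p,\tilde v)$ by the traces $Q\,\partial_z^{2N}(p_0,v_0)$ and $\overline Q\,\partial_z^{2N}(p_0,v_0)$. These waves satisfy \eqref{eq:flip}. They are nonzero by Lemma \ref{lem:trace}, because $\partial_z^{2N}$ multiplies the far-field pattern by $(\I k\omega_3)^{2N}$.
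\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thin}]
With $\hat h(\xi)=\int\E^{-\I\xi\cdot y}h(y)\D y$, the wave \eqref{eq:thin} has the far-field pattern
\[
 M_v(\omega)=-2\I k\,\omega_3\,\E^{\I kd\omega_3}\,\hat h(k\omega').
\]
Since $P$ is analytic and not identically zero, it is nonzero almost everywhere in $\mathbb D$. So $h\ne0$ and $v\neq0$. Comparing $\omega_3$ with $-\omega_3$, we see that $v$ determines $\E^{2\I kd\omega_3}$ on a dense set, and hence $d$ and $h$. The pair $(p,v)$ then determines $O=1+h/P$, and a common constant factor does not change the result.

The assertions now follow from Theorems \ref{thm:main} and \ref{thm:size}, except for the last one. For it we repeat the proof of Theorem \ref{thm:size}(c), which needs the independence of the functionals $O-1\mapsto H_v(x)$. In the notation of Lemma \ref{lem:eval}, a linear relation among them means that
\[
 P(y)\int_{|\omega'|<1}\E^{-\I k\omega'\cdot y}\sin\Big(kd\sqrt{1-|\omega'|^2}\Big)\,e(\omega')\D\omega'=0\qquad\text{for }y\in\mathbb D .
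\]
The integral is entire in $y$, so this again forces $e=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3D}]
Let $(p,n)$ and $(\tilde p,\tilde n)$ give the same data. Let $K\subset\{-D<z<0,\,|X|<R\}$ be a compact set containing the supports of both samples. With the operator $T$ of section \ref{S3},
\begin{equation}\label{eq:vt}
 v_t(X)=\int_K\Phi(X-t-Y)\,\big(T\,p(\cdot+t)\big)(Y)\D Y ,
\end{equation}
and $v_t^{\inc}$ is given by the same formula with $\overline\Phi$ in place of $\Phi$.

\smallskip
\emph{Step 1: the illumination.} Fix $X\in E$ with $|X|>R$. By \eqref{eq:incoming}, the two configurations have the same values of $\Av[v_t^{\inc}(X)\overline{p(X)}]$ and $\Av|v_t^{\inc}(X)|^2$ for small $t$. For small $\varepsilon>0$, formula \eqref{eq:vt} extends these functions analytically to the connected set $\{t_3>-\varepsilon,\ |X-t|>R\}$. So they agree on all of that set.

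Put $t=\tau\omega$ with $\omega_3>0$ and let $\tau\to\infty$. By \eqref{eq:far},
\[
 (4\pi\tau)^2\,v^{\inc}_{\tau\omega}(X)\longrightarrow\E^{\I k\omega\cdot X}\alpha(\omega)M_p(\omega),\qquad\alpha(\omega):=A(\omega,\omega),
\]
in mean square. Define $G(\omega,\xi):=\Av[M_p(\omega)\overline{M_p(\xi)}]$. We obtain
\begin{equation}\label{eq:twolimits}
 \alpha(\omega)\,\Av\big[M_p(\omega)\overline{p(X)}\big]=\tilde\alpha(\omega)\,\Av\big[M_{\tilde p}(\omega)\overline{\tilde p(X)}\big],\qquad|\alpha(\omega)|^2G(\omega,\omega)=|\tilde\alpha(\omega)|^2\tilde G(\omega,\omega).
\end{equation}
The complex conjugates of the two sides of the first identity are radiated waves in $X$. By Lemma \ref{lem:trace} their far-field patterns agree, that is,
\begin{equation}\label{eq:alphaG}
 \alpha(\omega)G(\omega,\xi)=\tilde\alpha(\omega)\tilde G(\omega,\xi)\qquad\text{for all }\xi\in\Sph^2 .
\end{equation}

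The analytic function $\alpha$ is not identically zero, by \eqref{eq:optical} and Theorem \ref{thm:NNR}. Neither is $G(\omega,\omega)$, by Lemma \ref{lem:trace}. Where both are nonzero, we divide the second identity in \eqref{eq:twolimits} by \eqref{eq:alphaG} with $\xi=\omega$ and find $\alpha=\tilde\alpha$. Then \eqref{eq:alphaG} and analyticity give $G=\tilde G$. Applying Lemma \ref{lem:trace} in each variable in turn, we conclude that $\Gamma=\tilde\Gamma$.

\smallskip
\emph{Step 2: translates of a probe are complete.} Let $\mathcal V\subset L^2(K)$ be the closed span of the plane waves $\E^{\I k\omega\cdot Y}$. Let $q=\Phi*f$ be a nonzero radiated wave with source in $\{z<-D\}$. We claim that the functions $q(\cdot+t)$, for small $t\in E$, also have closed span $\mathcal V$.

For $\psi\in L^2(K)$, the function $t\mapsto\int_K\psi(Y)q(Y+t)\D Y$ is a radiated wave, with source supported in $\supp f-K\subset\{z<0\}$. Its far-field pattern is $M_q(\omega)\int_K\psi(Y)\E^{\I k\omega\cdot Y}\D Y$, and $M_q\ne0$ on a dense set. By Lemma \ref{lem:trace}, $\psi$ annihilates the translates if and only if it annihilates the plane waves. This proves the claim.

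\smallskip
\emph{Step 3: the sample.} For $\varphi\in\mathcal V$ put $w_\varphi:=\Phi*((T-\tilde T)\varphi)$. By Theorem \ref{thm:sep}, the two configurations have the same cross terms $\Av[v_t\overline p]$. In view of \eqref{eq:vt} and $\Gamma=\tilde\Gamma$, this means
\begin{equation}\label{eq:wzero}
 w_\varphi(X-t)=0\qquad\text{for }\ \varphi=\Gamma(\cdot+t,X),\quad X\in E,\quad t\in E\text{ small}.
\end{equation}
These $\varphi$ belong to $\mathcal V$ by Step 2.

For a radiated wave $w$ and $\theta\in\Sph^1$, Lemma \ref{lem:line} gives $w(s\theta)=\E^{\I ks}\sum_{l\ge1}c_l(\theta;w)s^{-l}$ for large $s$, with coefficients analytic in $\theta$. Suppose that some $w_\varphi$ is nonzero. Let $l$ be the least index such that $c_l(\cdot\,;w_\varphi)\not\equiv0$ for some $\varphi\in\mathcal V$. Let $\nu$ be the least index such that $\Av|c_\nu(\cdot\,;p)|^2\not\equiv0$. By analyticity there is a $\theta$ for which both the bounded functional $\ell(\varphi):=c_l(\theta;w_\varphi)$ on $\mathcal V$ and the random variable $\beta:=c_\nu(\theta;p)$ are nonzero.

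The radiated wave $q:=\Av[\overline\beta p]$ is nonzero, since $c_\nu(\theta;q)=\Av|\beta|^2>0$. As $s\to\infty$,
\[
 \varphi_s:=\E^{\I ks}s^\nu\,\Gamma(\cdot+t,s\theta)\longrightarrow q(\cdot+t)\qquad\text{in }\mathcal V .
\]
Write $s\theta-t=s'\theta'$ with $s'>0$ and $\theta'\in\Sph^1$, so that $\theta'\to\theta$. By \eqref{eq:wzero} and the choice of $l$,
\[
 0=\E^{-\I ks'}(s')^l\,w_{\varphi_s}(s'\theta')=c_l(\theta';w_{\varphi_s})+O(1/s)\longrightarrow\ell\big(q(\cdot+t)\big).
\]
This holds for all small $t\in E$. Step 2 gives $\ell=0$, a contradiction.

Hence $w_\varphi=0$ for every plane wave $\varphi$. Taking far-field patterns gives $A=\tilde A$, and Theorem \ref{thm:NNR} gives $n^2=\tilde n^2$.
\end{proof}

\section{Conclusions}\label{S5}

Uniqueness in holography does not rest on a special or even a known reference wave. It is enough that the probe and the scattered wave originate on different sides of a sphere centred in the detector plane. Under this condition every known probe that does not vanish identically on the detector is admissible, without any approximation to the Helmholtz equation. An unknown coherent probe is determined together with the scattered wave, up to a global phase and finitely many vortex-type ambiguities. For generic probes these ambiguities are absent. With translations of the sample they always disappear, even for partially coherent light and multiple scattering.

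These are uniqueness statements only. The proofs use analytic continuation and give no stability estimate. For an unknown probe we expect poor conditioning at small numerical apertures, since the paraxial model has a continuum of solutions. Quantifying this is the natural next step towards reconstruction methods.

Two further questions are left open. We do not know whether the separating sphere can be replaced by an arbitrary separating plane, which would allow samples that are wide compared with the distance from the source to the detector. We also do not know under which conditions the three functions in Theorem \ref{thm:sep} determine a thin object from a \emph{single} partially coherent hologram.

\end{document}
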